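\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bh}{{\bf h}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bT}{{\bf T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Antenna thresholds for blind methods using $\ell_p$ quasi-norms
under arbitrary over-modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing an $\ell_p$ quasi-norm can remove the ambiguity that an
over-estimated channel order creates in blind subspace methods. For a Gaussian
channel of order $L$ with $M$ antennas, Kammoun bounded the probability of
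success from below when $p=1$ and the order is over-estimated by one tap. We
treat every $p\in(0,1]$ and every amount of over-modeling. Let $M_p$ be
$L^{p/(2-p)}$ for $p>1/2$, $L^{1/3}\log(e+L)$ for $p=1/2$, and
$L^{(1-p)/(2-p)}$ for $p<1/2$. With probability at least $1-Ce^{-cM/M_p}$, the
channel is the unique global minimizer for all over-estimated orders at once.
As $L\to\infty$, the probability of success tends to zero if $M/M_p\to0$, and we
find its exact limit whenever $M/M_p$ converges. In particular, $p=1/2$ needs
fewer antennas than any other fixed exponent.
\end{abstract}

\section{Introduction}
Blind subspace methods \cite{moulines} recover a single-input multiple-output
(SIMO) channel from second order statistics, provided that its order $L$ is
known. If the receiver works with an order $L+\delta$, these statistics only
give a space of dimension $\delta+1$, made of the convolutions of the channel
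with scalar filters. One remedy is to change the normalization constraint
\cite{ayadi}. Another is to look for a sparse vector in this space by minimizing
an $\ell_p$ quasi-norm, $0<p\le1$ \cite{bey}.

The closest work to ours is the analysis of the second remedy by Kammoun
\cite{kammoun}; see also \cite{spawc}. For $p=1$ and $\delta<L$, it gives a
necessary and sufficient condition for identifiability. For $p<1$, it gives a
sufficient condition for the channel to be a local minimizer. Using the
techniques of \cite{gribonval}, it then shows that, for $p=1$ and $\delta=1$, a
Gaussian channel with $M$ antennas is identified with probability at least
\begin{equation}
\max_{\epsilon\in[0,1]}\bigl(1-e^{-M\epsilon^2/\pi}\bigr)\,
\operatorname{erf}\Bigl((1-\epsilon)\sqrt{M/(\pi L)}\Bigr).
\label{eq:old}
\end{equation}
This leaves open the effect of $\delta$, which the receiver does not know, the
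number of antennas that is necessary, and global recovery for $p<1$. Later
guarantees for $\ell_1$ blind deconvolution, such as \cite{sun}, concern signals
with randomly placed zeros. They do not cover the present problem, in which the
channel is dense and all the zeros come from padding.

In this work, we answer these three questions. We find the order of the number
of antennas that is necessary and sufficient for global recovery, for each
$p\in(0,1]$. It does not depend on $\delta$, even when $\delta$ is much larger
than $L$. It equals $L$ for $p=1$, is sublinear for every $p<1$, and is
smallest, namely $L^{1/3}\log L$, for $p=1/2$. We also obtain the limit of the
identifiability probability in the critical regime.

Section \ref{sec:model} describes the model and Section \ref{sec:conditions}
the identifiability conditions. The main theorems are stated and proved in
Section \ref{sec:prob}, and Section \ref{sec:explicit} evaluates the limit in
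two cases. Three technical lemmas are proved in the appendices.

\section{System model and blind subspace methods}
\label{sec:model}
A receiver with $M\ge2$ antennas observes
$$
{\bf y}_k=\sum_{l=0}^L\bh_l s_{k-l}+{\bf n}_k ,
$$
where $L\ge1$, $\bh_l\in\mathbb{R}^M$, the symbols $s_k$ are i.i.d.\ and the
noise is white. We put $\bh_l={\bf 0}$ for $l\notin[0,L]$. Suppose that the
subchannels have no common zero and that the covariance of a long enough
observation window is known exactly. The solutions of order at most $L+\delta$
of the subspace equation are then the convolutions of $\bh$ with scalar filters
of order at most $\delta$ \cite[Sec.~II]{kammoun}. As in \cite{kammoun}, the
first coefficient of the filter is set to one.

Let $\cV_\delta$ be the space of real sequences supported in
$\{1,\dots,\delta\}$, and let $\cV_\infty=\bigcup_\delta\cV_\delta$. With
$(\bh*g)_j=\sum_k\bh_{j-k}g_k$, the problem to be studied is
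\begin{equation}
\underset{g\in\cV_\delta}{\text{minimize}}\quad\|\bh+\bh*g\|_p^p .
\tag{$P_p$}\label{eq:Pp}
\end{equation}
We call the channel \emph{identifiable} if $g=0$ is the unique global minimizer.
Identifiability for $\delta=\infty$ means identifiability for all finite
$\delta$ simultaneously.

Throughout, $p\in(0,1]$ is fixed. The letters $c,C$ denote positive constants
that depend only on $p$ and may change from line to line. The symbol $\|\cdot\|$
is the Euclidean or operator norm. Intervals of indices consist of integers, and
$g_I$, $g_{\le k}$, $g_{\ge k}$ denote restrictions of $g$. The variables
$\xi,\xi_1,\xi_2,\dots$ are independent standard Gaussians, and
$\mu_a=\EE|\xi|^a$. We set $\chi=1$ if $p<1$ and $\chi=0$ if $p=1$.

\section{Channel Identifiability Conditions}
\label{sec:conditions}
Following \cite{kammoun}, we split $\bh*g$ into the part that overlaps the
channel and the part that does not:
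$$
\bA g=\bigl((\bh*g)_j\bigr)_{1\le j\le L},\qquad
\bB g=\bigl((\bh*g)_j\bigr)_{j>L}.
$$
Note that $\bA g$ depends only on $g_{\le L}$. Let $N=ML$, and let
$z_1,\dots,z_N$ be the entries of $\bh_1,\dots,\bh_L$, in this order. Define
$$
\phi(z,a)=\begin{cases}|z+a|^p-|z|^p,&p<1,\\ {\rm sign}(z)\,a,&p=1,\end{cases}
\qquad
F(g)=\sum_{i=1}^N\phi\bigl(z_i,(\bA g)_i\bigr)+\|\bB g\|_p^p .
$$
Subadditivity of $|\cdot|^p$ and the inequality $|t^p-1|\le|t-1|$ for $t\geq 0$
give
\begin{equation}
\bigl||z+a|^p-|z|^p\bigr|\le\min\bigl(|a|^p,\ |z|^{p-1}|a|\bigr).
\label{eq:elem}
\end{equation}
For $p=1$, the next lemma is the strict form of the condition in
\cite[Thm.~1]{kammoun}.

\begin{lemma}\label{lem:cond}
Assume that no $z_i$ is zero. The channel is identifiable if and only if
$F(g)>0$ for all $g\in\cV_\delta\setminus\{0\}$.
\end{lemma}
\begin{proof}
We may take $\delta$ finite. For $p<1$, we have
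$F(g)=\|\bh+\bh*g\|_p^p-\|\bh\|_p^p$. For $p=1$, this identity holds near $g=0$,
the function $F$ is positively homogeneous, and a strict local minimizer of a
convex function is its unique global minimizer.
\end{proof}

{\bf Remark.} For $p<1$ and finite $\delta$, \emph{local} minimality needs no
further condition. Indeed, $\bB$ is injective because $\bh_L\ne{\bf 0}$, so
$\|\bB g\|_p^p$ is of order $\|g\|^p$. The other terms of $F$ are $O(\|g\|)$ by
\eqref{eq:elem}. It is therefore global minimality that distinguishes between
the exponents $p<1$.

\section{Probabilistic Analysis}
\label{sec:prob}
We use the Gaussian model of \cite{kammoun}. Since \eqref{eq:Pp} is invariant
under scaling of $\bh$, we normalize the variance to one.

{\bf A.1} The entries of $\bh_0,\dots,\bh_L$ are independent real standard
Gaussian variables.

Let $\cP_{p,\delta}(M,L)$ be the probability that the channel is identifiable.
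It is nonincreasing in $\delta$.

\subsection{Main results}
Define
$$
M_p=M_p(L)=\begin{cases}
L^{p/(2-p)},&1/2<p\le1,\\
L^{1/3}\log(e+L),&p=1/2,\\
L^{(1-p)/(2-p)},&0<p<1/2.
\end{cases}
$$

\begin{theorem}\label{th:bound}
For every $p\in(0,1]$ there are $c,C>0$ such that, for all $M\ge2$, $L\ge1$ and
$1\le\delta\le\infty$,
$$
\cP_{p,\delta}(M,L)\ge1-C\exp\bigl(-cM/M_p\bigr).
$$
\end{theorem}

To describe the critical regime, put $H=\min(1,p+\frac12)$ and
$$
\sigma_p^2=\begin{cases}
p^2\mu_{2p-2},&p>1/2,\\[2pt]
1/(3\sqrt{2\pi}),&p=1/2,\\[2pt]
\dfrac{\mu_{2p+1}}{\sqrt{2\pi}}\displaystyle\int_{\mathbb{R}}
\bigl(|t+1|^p-|t|^p\bigr)^2dt,&p<1/2.
\end{cases}
$$
Let $G$ be the centered Gaussian field on $\cV_\infty$ with $G(0)=0$ and
$$
\EE\bigl(G(v)-G(v')\bigr)^2=\sigma_p^2\|v-v'\|^{2H}.
$$
For $p\ge1/2$, one can take $G(v)=\sigma_p\sum_k\xi_kv_k$. For $p<1/2$, it is
L\'evy's fractional Brownian field. Set
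$$
Q(v)=\mu_p\Bigl(\frac{\chi p}{2}\|v\|^2+\sum_{j\ge1}\|v_{\ge j}\|^p\Bigr),
\qquad
R_\delta=\sup_{v\in\cV_\delta\setminus\{0\}}\frac{-G(v)}{Q(v)},
\qquad
\Psi_{p,\delta}(\lambda)=\PP\bigl(R_\delta\le\sqrt\lambda\bigr),
$$
where the supremum runs over vectors with rational entries.

\begin{theorem}\label{th:limit}
Let $L\to\infty$, and let $M\ge2$ and $\delta$ vary so that
$M/M_p\to\lambda_0\in[0,\infty]$ and
$\delta\to\delta_0\in\{1,2,\dots,\infty\}$. Then
$$
\cP_{p,\delta}(M,L)\longrightarrow\Psi_{p,\delta_0}(\lambda_0).
$$
The function $\Psi_{p,\delta_0}$ is continuous on $[0,\infty]$. It equals $0$ at
$0$ and $1$ at $\infty$, and
$0<\Psi_{p,\delta_0}(\lambda)\le1-ce^{-C\lambda}$ for $0<\lambda<\infty$.

Consequently, however $\delta\geq1$ depends on $L$, the identifiability
probability tends to $1$ if and only if $M/M_p\to\infty$, and it tends to $0$ if
and only if $M/M_p\to0$.
\end{theorem}

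\subsection{Decomposition of the cost}
The entry $(\bA g)_i$ involves only taps that precede the one containing $z_i$.
Hence $F$ is the sum of a martingale and a nonnegative drift. To write them
down, let
$$
\psi(a)=\EE\phi(\xi,a),\qquad x=L^{-1/(2-p)},\qquad\lambda=M/M_p .
$$
Then $Nx^2=Mx^p$, and $F(xv)=Mx^p\bigl(D(v)+Z(v)\bigr)$ with
\begin{align*}
D(v)&=\frac1{Nx^2}\sum_{i=1}^N\psi\bigl(x(\bA v)_i\bigr)+\frac1M\|\bB v\|_p^p,\\
Z(v)&=\frac1{Mx^p}\sum_{i=1}^N
\Bigl[\phi\bigl(z_i,x(\bA v)_i\bigr)-\psi\bigl(x(\bA v)_i\bigr)\Bigr].
\end{align*}
The terms of $Z(v)$ are martingale differences for the filtration
$\mathcal{F}_i=\sigma(\bh_0,z_1,\dots,z_i)$.

For $p=1$, we have $\psi=0$. For $p<1$, the function $\psi$ is even and vanishes
at $0$. Differentiating the Gaussian density gives
$\psi'(a)=\EE[\xi|\xi+a|^p]$, which is positive for $a>0$, and
$\psi''(a)=\EE[(\xi^2-1)(|\xi+a|^p-|a|^p)]$, which is bounded. Thus, for all $p$,
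\begin{equation}
\psi''(0)=\chi p\mu_p,\qquad
\psi(a)\ge c\chi\min(a^2,1),\qquad
|\psi(a)-\psi(a')|\le C(|a|+|a'|)|a-a'| .
\label{eq:psi}
\end{equation}

The dependence on $\delta$ will be removed by a weighted norm. Put
$L_0=\lceil L/2\rceil$, $\ell(k)=\min(k,L_0)$ and $I_k=[k,k+\ell(k)-1]$, and
define
$$
\beta=\frac1p-\frac14,\qquad
\|v\|_*=\max_{k\ge1}\ell(k)^\beta\|v_{I_k}\|,\qquad
W(v)=\|v\|_*^p+\chi\|v_{\le L}\|^2 .
$$
For $k\le L$, we have $[k,2k)\cap[1,L]\subset I_k$ and $\ell(k)\ge k/2$. Summing
over dyadic intervals gives
\begin{equation}
\|v_{[k,L]}\|\le Ck^{-\beta}\|v\|_* .
\label{eq:decay}
\end{equation}
Let $\cS_r=\{v\in\cV_\infty:2^{r-1}<W(v)\le2^r\}$. If $p<1$, we call every
integer $r$ \emph{admissible}. If $p=1$, only $r=0$ is admissible. By Lemma
\ref{lem:cond}, and by homogeneity when $p=1$, almost surely
\begin{equation}
\text{identifiability fails}\iff
D(v)+Z(v)\le0\ \text{ for some admissible $r$ and some }v\in\cS_r\cap\cV_\delta .
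\label{eq:fail}
\end{equation}

The first lemma controls the drift. For finite intervals $I,J\subset\mathbb{Z}$,
let $\bT_{J,I}=(\bh_{j-k})_{j\in J,k\in I}$, a matrix of size $M|J|\times|I|$.

\begin{lemma}\label{lem:drift}
If $M\ge L^{1/4}$, there is an event $\cE$ with $\PP(\cE)\ge1-Ce^{-cM}$ on which:
\begin{enumerate}
\item[(i)] $\|\bT_{J,I}\|\le3\sqrt{Mn}$ whenever $|I|,|J|\le n\le3L$. In
particular, $\|\bA\|\le3\sqrt N$.
\item[(ii)] Every $v\in\cV_\infty$ with $D(v)+Z(v)\le0$ satisfies
$D(v)\ge c_0W(v)$, where $c_0>0$ depends only on $p$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:drift}.\end{proof}

The second lemma controls the martingale. Let $\kappa=H$ for $p\ne1/2$ and
$\kappa=3/4$ for $p=1/2$. Our choices ensure that
\begin{equation}
\kappa>\frac1{2\beta},\qquad p>\frac{1-p/2}{\beta},\qquad
\text{and}\quad\kappa>p\ \text{ if }p<1 .
\label{eq:exponents}
\end{equation}
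Put
$$
\Gamma_\tau(y,s)=e^\tau(y+y^\kappa)\Bigl(\frac s\lambda\Bigr)^{1/2}
+y^p\Bigl(\frac s{\tau\lambda}\Bigr)^{1-p/2}.
$$

\begin{lemma}\label{lem:fluct}
Let $M\ge L^{1/4}$.
\begin{enumerate}
\item[(i)] Let $b,y>0$, $\tau\ge1$ and $s\ge\max(1,(b/y)^{1/\beta})$. On $\cE$,
outside an event of probability at most $Ce^{-s}$,
$$
|Z(v)-Z(v')|\le C\,\Gamma_\tau(y,s)\quad\text{whenever }
\|v\|_*,\|v'\|_*\le b\text{ and }\|(v-v')_{\le L}\|\le y .
$$
\item[(ii)] There are numbers $\alpha_r$, depending only on $p$ and tending to
$0$ as $|r|\to\infty$, with the following property. For each $t\ge1$, on $\cE$
and outside an event of probability at most $Ce^{-t}$,
$$
|Z(v)|\le\alpha_r\bigl[(t/\lambda)^{1/2}+(t/\lambda)^{1-p/2}\bigr]W(v)
\quad\text{for all admissible $r$ and all }v\in\cS_r .
$$
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:fluct}.\end{proof}

The third lemma identifies the limits of both parts.

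\begin{lemma}\label{lem:clt}
Let $L\to\infty$, with $M\ge2$ depending on $L$ in any way.
\begin{enumerate}
\item[(i)] The finite-dimensional distributions of $\sqrt\lambda\,Z$ on
$\cV_\infty$ converge to those of $G$.
\item[(ii)] For fixed $v\in\cV_\infty$, $\EE D(v)$ stays bounded. If
$M\to\infty$, then $D(v)\to Q(v)$ in probability.
\item[(iii)] Suppose that $M\ge L^{1/4}$, and fix $n\ge1$ and $b,\zeta>0$. With
probability tending to one, $D(v)\ge Q(v_{\le n})-\zeta$ for all
$v\in\cV_\infty$ with $\|v\|_*\le b$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:clt}.\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem \ref{th:bound}]
Choose $c_1\in(0,1]$ with $(c_1^{1/2}+c_1^{1-p/2})\sup_r\alpha_r<c_0$, and let
$t=c_1\lambda$. If $t<1$, the claim holds for any $c\le c_1$ and $C\ge e$.
Otherwise $M\ge M_p\ge L^{1/3}$, so Lemmas \ref{lem:drift} and \ref{lem:fluct}
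apply. With probability at least $1-Ce^{-cM}-Ce^{-t}$, the event $\cE$ holds and
$|Z(v)|<c_0W(v)$ on every admissible $\cS_r$. Lemma \ref{lem:drift}(ii) then
rules out \eqref{eq:fail}. Since $M\ge\lambda$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
Write $R=R_{\delta_0}$. For $\lambda_0=\infty$, the convergence follows from
Theorem \ref{th:bound}. Let $\lambda_0<\infty$.

\emph{Step 1: upper bound.} Let $V$ be a finite set of nonzero rational vectors
of $\cV_{\delta_0}$. For large $L$ we have $V\subset\cV_\delta$, and
identifiability implies $-\sqrt\lambda Z(v)\le\sqrt\lambda D(v)$ on $V$. By Lemma
\ref{lem:clt}(ii), $\sqrt\lambda D(v)\to\sqrt{\lambda_0}\,Q(v)$ in probability.
Here we use the bound on $\EE D(v)$ if $\lambda_0=0$, and $M\to\infty$ otherwise.
Applying Lemma \ref{lem:clt}(i) and then letting $V$ increase, we get
\begin{equation}
\limsup\cP_{p,\delta}\le\PP\bigl(R\le\sqrt{\lambda_0}\bigr).
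\label{eq:limsup}
\end{equation}

\emph{Step 2: lower bound.} Let $\lambda_0>0$. Then $M\ge L^{1/4}$ for large $L$,
and $\PP(\cE)\to1$. Fix $0<\rho<\sqrt{\lambda_0}$ and $t\ge1$. The statements of
this step hold outside an event of probability $Ce^{-t}+o(1)$.

By Lemmas \ref{lem:drift}(ii) and \ref{lem:fluct}(ii), there is an $r_0$,
independent of $L$, such that any $v$ in \eqref{eq:fail} has $|r|\le r_0$. Such a
$v$ satisfies
$$
\|v\|_*\le b:=2^{r_0/p},\qquad D(v)\ge d:=c_02^{-r_0-1}.
$$
Choose $\zeta>0$ with $(2\rho+1)\zeta<(\sqrt{\lambda_0}-\rho)d$. By
\eqref{eq:exponents}, $\Gamma_1(y,t+(b/y)^{1/\beta})\to0$ as $y\to0$, uniformly
for large $L$. Lemma \ref{lem:fluct}(i) therefore gives a $y>0$, independent of
$L$, such that
\begin{equation}
\sqrt\lambda\,|Z(u)-Z(u')|\le\zeta\quad\text{whenever }
\|u\|_*,\|u'\|_*\le b\text{ and }\|(u-u')_{\le L}\|\le y .
\label{eq:equi}
\end{equation}
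If $\delta_0<\infty$, let $n=\delta_0$. Otherwise use \eqref{eq:decay} to fix $n$
such that $\|u_{[n+1,L]}\|\le y/2$ whenever $\|u\|_*\le b$. For large $L$, the
convex body $K=\{u\in\cV_n:\|u\|_*\le b\}$ does not depend on $L$. Take a finite
set $V\subset K$ of rational vectors such that each $u\in K$ has a $v'\in V$ with
$\|u-v'\|\le y/2$ and $Q(v')\le Q(u)+\zeta$.

Suppose that $-\sqrt\lambda Z\le\rho Q$ on $V$, and that some $v$ satisfies
\eqref{eq:fail}. Let $v'\in V$ correspond to $u=v_{\le n}$. By \eqref{eq:equi}
and Lemma \ref{lem:clt}(iii),
$$
\sqrt\lambda D(v)\le-\sqrt\lambda Z(v)\le\rho Q(v')+\zeta
\le\rho D(v)+(2\rho+1)\zeta .
$$
For large $L$ this contradicts $D(v)\ge d$. Lemma \ref{lem:clt}(i) now gives
$\liminf\cP_{p,\delta}\ge\PP(R<\rho)-Ce^{-t}$. Letting $t\to\infty$ and
$\rho\uparrow\sqrt{\lambda_0}$, we obtain
\begin{equation}
\liminf\cP_{p,\delta}\ge\PP\bigl(R<\sqrt{\lambda_0}\bigr).
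\label{eq:liminf}
\end{equation}

\emph{Step 3: the tails of $R$.} Theorem \ref{th:bound} and \eqref{eq:limsup},
used for arbitrarily large $\lambda_0$, show that $R<\infty$ almost surely. With
$e_1=(1,0,\dots)$, we have
$\PP(R>\sqrt\lambda)\ge\PP(\sigma_p\xi>\sqrt\lambda Q(e_1))\ge ce^{-C\lambda}$.

Moreover, $R>0$ almost surely. For $H=1$, this follows from $G(-e_1)=-G(e_1)$.
For $H<1$, the correlation of $G(e_1)$ and $G(ae_1)$ is
$(1+a^{2H}-(a-1)^{2H})/(2a^H)$, which tends to $0$ as $a\to\infty$. By scaling,
the signs of $G(a^ie_1)$, $1\le i\le n$, are asymptotically independent. Thus
$\PP(R\le0)\le2^{-n}$ for every $n$.

\emph{Step 4: $R$ has no atom.} We first show that $\PP(R\le\rho)>0$ for every
$\rho>0$. For fixed $v$ and large $L$, $W(v)$ equals
$$
W_\infty(v)=\max_kk^{\beta p}\|v_{[k,2k)}\|^p+\chi\|v\|^2 .
$$
Since $\beta p<1$, we have $W_\infty\le CQ$. Apply Lemma \ref{lem:fluct} as in
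Step 2, with $\lambda\to1$ and $t$ large. Its inequalities pass to $G$ on finite
sets by Lemma \ref{lem:clt}(i), and then to all rational vectors by monotonicity.
Hence there are $r_0$ and $y>0$ such that, with probability at least $1/2$, the
following hold for all rational $v,v'$:
\begin{itemize}
\item $|G(v)|\le\rho W_\infty(v)$ if $2^{r-1}<W_\infty(v)\le2^r$ for an
admissible $r$ with $|r|>r_0$;
\item $|G(v)-G(v')|\le\rho2^{-r_0-2}$ if $W_\infty(v),W_\infty(v')\le2^{r_0}$ and
$\|v-v'\|\le y$.
\end{itemize}
The rational vectors with $W_\infty\le2^{r_0}$ form a totally bounded subset of
$\ell_2$. Let $V$ be a finite $y$-net of this set. \v{S}id\'ak's inequality
\cite{sidak} states that a centered Gaussian vector $(X_i)$ satisfies
$$
\PP(|X_i|\le a_i\text{ for all }i)\ge
\PP(|X_1|\le a_1)\,\PP(|X_i|\le a_i\text{ for all }i\ge2),
$$
and this extends to countable families. So, with positive probability, both
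properties above hold and $|G|\le\rho2^{-r_0-2}$ on $V$. In that case
$|G|\le\rho W_\infty$ at every rational vector (by homogeneity if $p=1$), and
$R\le C\rho$. Since $\rho$ is arbitrary, the claim follows.

Gaussian measures are log-concave \cite{prekopa}, so
$\rho\mapsto\PP(R\le\rho)$ is a pointwise limit of log-concave functions. It is
positive on $(0,\infty)$, hence continuous there. Together with Step 3,
\eqref{eq:limsup} and \eqref{eq:liminf}, this proves the convergence and the
properties of $\Psi_{p,\delta_0}$. The last assertion of the theorem follows by
passing to subsequences along which $\lambda$ and $\delta$ converge.
\end{proof}

{\bf Interpretation.} Over-modeling changes the required number of antennas by
at most a constant factor, which depends on $p$ and on the target probability.
The reason is that an error in the $k$-th coefficient of $g$ is charged on
$\min(k,L+1)$ padded taps. The choice of $p$, in contrast, changes the power of
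$L$. The exponent $\max(p,1-p)/(2-p)$ decreases from $1$ to $1/3$ as $p$ goes
from $1$ to $1/2$, and then rises towards $1/2$. It turns at $p=1/2$ because the
derivative of $|z|^p$ ceases to be square integrable at the origin.

The constants in Theorem \ref{th:bound} are not optimized. For $p<1$, our results
concern the global minimizer of \eqref{eq:Pp}, and we make no claim about the
cost of computing it.

\section{Explicit Results}
\label{sec:explicit}
In two cases, the limit in Theorem \ref{th:limit} is easy to evaluate.

\begin{corollary}
\begin{enumerate}
\item[(i)] Let $\nu_p=(2-p)\bigl(\frac p{2-2p}\bigr)^{(1-p)/(2-p)}$ for $p<1$,
and $\nu_1=1$. For $1/2\le p\le1$,
$$
\Psi_{p,1}(\lambda)=\operatorname{erf}\Bigl(\frac{\mu_p\nu_p}{\sigma_p}
\sqrt{\lambda/2}\Bigr).
$$
\item[(ii)] Let $\theta=\sqrt{2\lambda/\pi}$, $\varrho_0=0$ and
$\varrho_k=\bigl(\sqrt{\varrho_{k-1}^2+\xi_k^2}-\theta\bigr)_+$. Then
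$\Psi_{1,\delta}(\lambda)=\PP(\varrho_\delta=0)$ for finite $\delta$, and these
numbers decrease to $\Psi_{1,\infty}(\lambda)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), $G$ is linear and $\min_{a>0}Q(ae_1)/a=\mu_p\nu_p$, so
$R_1=\sigma_p|\xi_1|/(\mu_p\nu_p)$. In (ii), let $m_k$ be the maximum of
$-\sum_i\xi_iv_i-\theta\sum_{j\ge k}\|v_{\ge j}\|$ over unit vectors supported in
$[k,\delta]$, and let $m_{\delta+1}=0$. Maximizing first over the direction of
$v_{\ge k+1}$ gives $m_k=\sqrt{\xi_k^2+(m_{k+1})_+^2}-\theta$. Finally,
$R_\delta\le\sqrt\lambda$ if and only if $m_1\le0$. Reversing the order of the
$\xi_k$ gives the claim.
\end{proof}

The recursion in (ii) is the one-pass group thresholding of Jenatton et al.\
\cite{jenatton} for nested norms. Both parts give
$\Psi_{1,1}(\lambda)=\operatorname{erf}(\sqrt{\lambda/\pi})$. This is also the
limit of \eqref{eq:old}, so the bound of \cite{kammoun} is asymptotically exact
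in the case that it covers.

\appendices
\section{Proof of Lemma \ref{lem:drift}}
\label{app:drift}
We combine a lower bound on the Euclidean norm of a convolution with an upper
bound on its largest entries. Mendelson, Rauhut and Ward \cite{mrw} used this
scheme for convolutions of sparse vectors. We need two known inequalities.
\begin{itemize}
\item Gaussian concentration: a $K$-Lipschitz function of a standard Gaussian
vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$.
\item Matrix Bernstein \cite[Thm.~1.4]{tropp}: let ${\bf X}_m$ be independent,
centered, symmetric $n\times n$ matrices whose largest eigenvalues are at most
$K$. The largest eigenvalue of $\sum_m{\bf X}_m$ exceeds $t$ with probability at
most $n\exp\bigl(-\frac{t^2/2}{\|\sum_m\EE{\bf X}_m^2\|+Kt/3}\bigr)$.
\end{itemize}

\begin{lemma}\label{lem:blocks}
For each $\eta\in(0,1)$ there are $\epsilon,c_\eta,C_\eta>0$ with the following
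property. If $M\ge L^{1/4}$, then with probability at least
$1-C_\eta e^{-c_\eta M}$, every $\bT=\bT_{J,I}$ with $|I|,|J|\le n\le3L$ and
every $u\in\mathbb{R}^I$ satisfy:
\begin{enumerate}
\item[(a)] $\|\bT u\|\le3\sqrt{Mn}\,\|u\|$;
\item[(b)] $\|\bT u\|^2\ge M\sum_{j\in J}\|u_{[j-L,j]}\|^2-\eta Mn\|u\|^2$;
\item[(c)] $\|(\bT u)_S\|\le\eta\sqrt{Mn}\,\|u\|$ for every set $S$ of at most
$\epsilon Mn$ entries.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $\bT_{J,I}$ depends only on the lengths and the relative position of
$I$ and $J$. There are thus $O(L^4)=O(M^{16})$ pairs $(n,\bT)$ to consider, and
it suffices to treat one of them. By increasing $C_\eta$, we may assume that $M$
is large in terms of $\eta$.

Let $q=2n$, so that $q\le6M^4\le M^7$. The rows of $\bT$ that belong to antenna
$m$ form a Toeplitz matrix $\bT_m$. It is a submatrix of a $q\times q$ circulant
matrix whose generator $f_m$ has independent entries, each standard Gaussian or
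zero. Let $\bC$ be the stack of these $M$ circulant matrices. A hat denotes the
discrete Fourier transform, normalized by $\|\hat u\|^2=q\|u\|^2$.

(a) We have $\|\bC\|=\max_k(\sum_m|\hat f_m(k)|^2)^{1/2}$. For each $k$, this
expression is $\sqrt q$-Lipschitz in the generators and has mean at most
$\sqrt{Mq}$. So $\|\bC\|\le2\sqrt{Mq}\le3\sqrt{Mn}$, except with probability
$qe^{-M/2}$.

(b) Let ${\bf Y}_m=\bT_m^{\sf T}\bT_m$. Then
$u^{\sf T}(\EE{\bf Y}_m)u=\sum_{j\in J}\|u_{[j-L,j]}\|^2\le n\|u\|^2$. The matrix
$\bT_m$ is a combination of at most $q$ fixed matrices of norm at most one, with
independent standard Gaussian coefficients. Expanding the fourth moments gives
$\|\EE{\bf Y}_m^2\|\le3q^2$. Apply the matrix Bernstein inequality to
${\bf X}_m=\EE{\bf Y}_m-{\bf Y}_m$, with $K=n$ and $t=\eta Mn$. It shows that (b)
fails with probability at most $ne^{-c\eta^2M}$.

(c) For $w\in\mathbb{R}^{Mq}$, let $\Phi(w)=\max_{|S|\le\epsilon Mq}\|w_S\|$.
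This is a seminorm, bounded by $\|w\|$ and by $(\epsilon Mq)^{1/4}\|w\|_4$. For
fixed $u$ with $\|u\|\le1$, it follows that
$\EE\Phi(\bC u)\le(3\epsilon)^{1/4}\sqrt{Mq}$, and that $\Phi(\bC u)$ is
$\|\hat u\|_\infty$-Lipschitz in the generators.

For each integer $i\ge0$ with $M^{i/2}\le q$, so that $i\le14$, put
$$
U_i=\bigl\{u\in\mathbb{R}^q:\ \|u\|\le1,\ \
\|\hat u\|_\infty^2\le M^{(i+1)/2},\ \ |{\rm supp}\,\hat u|\le qM^{-i/2}\bigr\}.
$$
Every $u$ with $\|u\|\le1$ is a sum of one vector from each $U_i$. To see this,
assign frequency $k$ to level $i\ge1$ if
$M^{i/2}<|\hat u(k)|^2\le M^{(i+1)/2}$, and to level $0$ otherwise. The pieces
are real because $|\hat u|$ is even, and Parseval's identity bounds their
supports.

By counting supports and using the volume bound on each of them, $U_i$ contains
an $\epsilon$-net of cardinality at most $\exp(CqM^{-i/2}\log(q/\epsilon))$. For
$u\in U_i$, we also have $\|\hat u\|_\infty^2\le q$. Using both bounds on the
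Lipschitz constant, we get
$$
\PP\Bigl(\Phi(\bC u)>\bigl((3\epsilon)^{1/4}+\epsilon\bigr)\sqrt{Mq}\Bigr)
\le\exp\Bigl(-\frac{\epsilon^2}4\sqrt M\,qM^{-i/2}-\frac{\epsilon^2}4M\Bigr).
$$
Since $\log q\le7\log M$, the first term in the exponent absorbs the size of the
net when $M$ is large. We pass from the nets to the sets $U_i$ with
$\|\bC\|\le2\sqrt{Mq}$. Outside a further event of probability
$15e^{-\epsilon^2M/4}$, this gives
$$
\sup_{\|u\|\le1}\Phi(\bC u)\le15\bigl((3\epsilon)^{1/4}+3\epsilon\bigr)\sqrt{Mq}.
$$
A small enough $\epsilon=\epsilon(\eta)$ yields (c).
\end{proof}

Let $\cE$ be the event of Lemma \ref{lem:blocks}, for a small $\eta=\eta(p)$
chosen below. Part (i) of Lemma \ref{lem:drift} is (a). For part (ii), we work on
$\cE$ and use the following observation. Let $w$ have at most $M\ell$ entries,
and suppose that
\begin{equation}
\|w\|\ge\tfrac12\sqrt{M\ell},\qquad
\|w_S\|\le\tfrac14\sqrt{M\ell}\quad\text{whenever }|S|\le\epsilon M\ell .
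\label{eq:spread}
\end{equation}
Then more than $\epsilon M\ell$ entries of $w$ have modulus at least $1/4$, since
otherwise $\|w\|^2\le M\ell/8$.

\emph{Step 1: $\|\bB g\|_p^p\ge cM\|g\|_*^p$ for all $g\in\cV_\infty$.}
Let $g\ne0$, let $k$ attain the maximum in $\|g\|_*$, and put $\ell=\ell(k)$.
Normalize $g$ so that $\|g_{I_k}\|=1$, that is, $\|g\|_*=\ell^\beta$. Let
$$
k_0=k-\lfloor\ell/2\rfloor\ge k/2,\qquad J=[k_0,k],\qquad
w=\bigl((\bh*g)_{L+j}\bigr)_{j\in J}.
$$
Then $w$ is a subvector of $\bB g$, and $\ell/2\le|J|\le\ell$. The tap $L+j$
involves $g_{[j,j+L]}$. For $j\in J$, this window contains $I_k$, because
$3\ell/2\le L+1$.

Define $\ell_r=\ell(k_r)$ and $k_{r+1}=k_r+\ell_r$, and keep the indices $r\ge0$
with $k_r\le k+L$. The consecutive intervals $I_{k_r}$ cover $[k_0,k+L]$. We have
$\ell_r=\min(2^r\ell_0,L_0)$ and $\ell/2\le\ell_0\le\ell$. Since $k+L-k_0<3L_0$,
at most three of the $\ell_r$ equal $L_0$. Therefore
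$$
2^{r-4}\ell\le\ell_r\le2^r\ell,\qquad
\|g_{I_{k_r}}\|\le(\ell/\ell_r)^\beta\le C2^{-\beta r}.
$$
Write $w=\sum_rw^r$, where $w^r=\bT_{L+J,I_{k_r}}g_{I_{k_r}}$. Properties (a) and
(c), with $n=\max(\ell,\ell_r)$, give for $|S|\le\epsilon M\ell$
$$
\|w^r\|\le C2^{-(\beta-1/2)r}\sqrt{M\ell},\qquad
\|w^r_S\|\le C\eta\,2^{-(\beta-1/2)r}\sqrt{M\ell}.
$$
For $r_1\ge3$, the interval $I=\bigcup_{r<r_1}I_{k_r}$ contains $I_k$. It has at
most $\min(2^{r_1}\ell,3L)$ elements, and $\|g_I\|\le C$. By (b),
$$
\Bigl\|\sum_{r<r_1}w^r\Bigr\|^2\ge M\ell\bigl(\tfrac12-C\eta2^{r_1}\bigr).
$$
These constants $C$ depend on neither $r_1$ nor $\eta$, and $\beta>1/2$. Choosing
first $r_1$ large and then $\eta$ small, we obtain \eqref{eq:spread}. Hence
$\|\bB g\|_p^p\ge cM\ell\ge cM\ell^{\beta p}=cM\|g\|_*^p$.

\emph{Step 2: at least $cN$ entries of $\bh*g$ have modulus at least
$c\|g_{\le L}\|$.}
This time, put $\ell=L_0$ and let $k\in\mathbb{Z}$ maximize
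$\|g_{[k,k+\ell-1]}\|$. Normalize the maximum to one, so that
$\|g_{\le L}\|\le\sqrt2$. Let $J=[k-\lfloor\ell/2\rfloor,k]$,
$I=[k-\lfloor\ell/2\rfloor,k+L]$ and $w=\bT_{L+J,I}\,g_I$, which is a subvector
of $\bh*g$. Then $|I|\le3\ell$ and $\|g_I\|^2\le3$. Each window $[j,j+L]$ with
$j\in J$ contains $[k,k+\ell-1]$. For small $\eta$, (b) and (c) with $n=3\ell$
give \eqref{eq:spread}, and the claim follows.

\emph{Step 3: conclusion.} Step 1 gives $D(v)\ge c\|v\|_*^p$, which settles
$p=1$. Let $p<1$, $g=xv$ and $F(g)\le0$. Property (a) gives
$\|\bh\|\le3\sqrt{M(L+1)}$, so $\|\bh\|_p^p\le CN$ by H\"older's inequality. By
Step 2,
$$
cN\|g_{\le L}\|^p\le\|\bh*g\|_p^p\le\|\bh+\bh*g\|_p^p+\|\bh\|_p^p
\le2\|\bh\|_p^p\le CN .
$$
Thus $\|g_{\le L}\|\le C$. Both $\psi(a)$ and $|a|^p$ are at least
$c\min(a^2,1)$, so Step 2 also gives
$$
Nx^2D(v)=\sum_i\psi\bigl((\bA g)_i\bigr)+\|\bB g\|_p^p
\ge cN\|g_{\le L}\|^2=cNx^2\|v_{\le L}\|^2 .
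$$
Averaging the two lower bounds on $D(v)$ proves (ii). \qed

\section{Proof of Lemma \ref{lem:fluct}}
\label{app:fluct}
We prove a tail bound for one increment, and then apply the usual chaining and
peeling arguments of empirical process theory \cite{vdvw}. Since $Z(v)$ depends
only on $v_{\le L}$, and $\|v_{\le L}\|_*\le\|v\|_*$, it suffices to prove (i) in
$\cV_L$.

\emph{Step 1: variance.} Let $\omega(d)=d^H$ for $p\ne1/2$, and
$\omega(d)^2=d^2\log(e+d^{-3/2})$ for $p=1/2$. From the definitions,
\begin{equation}
M_p=L\,\omega(x)^2x^{-2p},\qquad\omega(xd)\le C\omega(x)(d+d^\kappa).
\label{eq:omega}
\end{equation}
For $d=|a-a'|$, we claim that
\begin{equation}
\EE\bigl(\phi(\xi,a)-\phi(\xi,a')\bigr)^2\le C\omega(d)^2 .
\label{eq:var}
\end{equation}
This is clear for $p=1$. For $p<1$, \eqref{eq:elem} bounds the left side by
$\EE\min(d^{2p},d^2|\xi+a'|^{2p-2})$. If $d\ge1$, this is at most
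$d^{2p}\le\omega(d)^2$. If $d<1$, it is at most
$d^2+2d^{2p+1}+2d^2\int_d^1t^{2p-2}dt\le C\omega(d)^2$.

\emph{Step 2: one increment.} Fix $v,v'$ with $\|v-v'\|\le y$. Let $\Delta_i$ be
the $i$-th term of $Z(v)-Z(v')$, and let $d_i=|(\bA(v-v'))_i|$, which is
$\mathcal{F}_{i-1}$-measurable. By \eqref{eq:elem}, \eqref{eq:omega} and
\eqref{eq:var},
$$
|\Delta_i|\le\frac{2d_i^p}M,\qquad
\EE[\Delta_i^2\mid\mathcal{F}_{i-1}]\le\frac{C(d_i^2+d_i^{2\kappa})}{\lambda N}.
$$
Let $\theta>0$. If $\theta d_i^p\le M\tau$, we use
$e^a\le1+a+e^{2\tau}a^2$ for $|a|\le2\tau$. Otherwise, we use
$\theta\Delta_i\le2\tau(\theta d_i^p/(M\tau))^{2/p}$. In both cases,
$$
\log\EE[e^{\theta\Delta_i}\mid\mathcal{F}_{i-1}]\le K_i:=
\frac{Ce^{2\tau}\theta^2(d_i^2+d_i^{2\kappa})}{\lambda N}
+2\tau\Bigl(\frac\theta{M\tau}\Bigr)^{2/p}d_i^2 .
$$
Hence $\EE\exp\sum_i(\theta\Delta_i-K_i)\le1$. On $\cE$, we have
$\sum_id_i^2\le9Ny^2$, and so $\sum_id_i^{2\kappa}\le9Ny^{2\kappa}$ by concavity.
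Also, $M_p\ge L^{p/(2-p)}$ implies $NM^{-2/p}\le\lambda^{1-2/p}$. Thus, on $\cE$,
$$
\sum_iK_i\le Ce^{2\tau}\theta^2(y+y^\kappa)^2/\lambda
+18(\tau\lambda)^{1-2/p}\theta^{2/p}y^2 .
$$
For $\theta=s/\Gamma_\tau(y,s)$, the right side is at most $Cs$. Markov's
inequality, applied also with $v$ and $v'$ exchanged, gives for all $s>0$
\begin{equation}
\PP\bigl(\cE\cap\{|Z(v)-Z(v')|>C\,\Gamma_\tau(y,s)\}\bigr)\le2e^{-s}.
\label{eq:incr}
\end{equation}

\emph{Step 3: chaining.} The set $\{v\in\cV_L:\|v\|_*\le1\}$ contains an
$\epsilon$-net whose log-cardinality is at most $C\max(1,\epsilon^{-1/\beta})$.
Indeed, let $m\ge0$ and discard the coordinates $k\ge2^m$. For $i<m$, the block
$[2^i,2^{i+1})$ has norm at most $C2^{-\beta i}$ by \eqref{eq:decay}. Cover it to
precision $2^{-\beta m-(m-i)}$. The total error is at most $C2^{-\beta m}$, and
the log-cardinality is at most $C\sum_{i<m}2^i(m-i)\le C2^m$. Moving the centers
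into the set at most doubles the error.

For $j\ge0$, take a $2^{-j}y$-net of $\{v\in\cV_L:\|v\|_*\le b\}$ with
log-cardinality at most $Cs2^{j/\beta}$. Let $\pi_j$ be a nearest point map onto
it. For $j\ge1$, consider all pairs $(\pi_jv,\pi_{j-1}v)$. For $j=0$, consider
all pairs $(\pi_0v,\pi_0v')$ with $\|v-v'\|\le y$. At level $j$ there are at most
$\exp(C_1s2^{j/\beta})$ pairs, each at distance at most $3\cdot2^{-j}y$. Apply
\eqref{eq:incr} to them with $s_j=(C_1+1)s2^{j/\beta}$. The total exceptional
probability is at most $2\sum_j\exp(-s2^{j/\beta})\le Ce^{-s}$. By
\eqref{eq:exponents},
$$
\sum_{j\ge0}\Gamma_\tau(3\cdot2^{-j}y,s_j)\le C\,\Gamma_\tau(y,s)
\sum_{j\ge0}\Bigl(2^{-j(\kappa-\frac1{2\beta})}+2^{-j(p-\frac{1-p/2}\beta)}\Bigr)
\le C\,\Gamma_\tau(y,s).
$$
Since $Z$ is continuous, telescoping proves (i).

\emph{Step 4: peeling.} Let $t_r=t(1+|r|)^{1/4}$, so that
$\sum_re^{-t_r}\le Ce^{-t}$. For each admissible $r$, apply (i) to $v\in\cS_r$
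and $v'=0$, with $b=2^{r/p}$ and the following parameters.

If $r\le0$, take $y=Cb$ with $C\ge1$ from \eqref{eq:decay}, $s=t_r$ and
$\tau=(1+|r|)^{1/2}$. Then
$$
2^{-r}\Gamma_\tau(y,s)\le
Ce^{\sqrt{1+|r|}}\,2^{-|r|(\kappa/p-1)}(1+|r|)^{1/8}
\Bigl(\frac t\lambda\Bigr)^{1/2}
+C(1+|r|)^{-(1-p/2)/4}\Bigl(\frac t\lambda\Bigr)^{1-p/2}.
$$
For $p<1$, both coefficients tend to zero as $r\to-\infty$, because $\kappa>p$.
For $p=1$, only $r=0$ is needed.

If $r>0$, then $p<1$ and $\|v_{\le L}\|\le2^{r/2}$. Take $y=2^{r/2}$, $\tau=1$ and
$s=t_r2^{\gamma r}$, where $\gamma=(1/p-1/2)/\beta<1$. With
$a_r=(1+r)^{1/4}2^{-(1-\gamma)r}$, we obtain
$$
2^{-r}\Gamma_1(y,s)\le C(a_rt/\lambda)^{1/2}+(a_rt/\lambda)^{1-p/2},
$$
and $a_r\to0$. Since $W>2^{r-1}$ on $\cS_r$, this proves (ii). \qed

\section{Proof of Lemma \ref{lem:clt}}
\label{app:clt}
A cusp $|z|^p$ with $p<1/2$ is known to produce fractional Brownian limits of
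index $p+1/2$ in location estimation; see \cite{cusp}. The same computation
appears in part (i).

\emph{Part (i).} Let $\Sigma_x(a,a')$ be the variance of
$\phi(\xi,xa)-\phi(\xi,xa')$, divided by $\omega(x)^2$. We claim that, as
$x\to0$,
\begin{equation}
\Sigma_x(a,a')\longrightarrow\sigma_p^2|a-a'|^{2H}/\mu_{2H}.
\label{eq:varlimit}
\end{equation}
This is immediate if $p=1$ or $a=a'$. Let $p<1$ and $d=x(a-a')>0$. The mean is
$O(x^2)=o(\omega(x))$ by \eqref{eq:psi}. With $\varphi$ the standard Gaussian
density, the second moment is
$$
\int\bigl(|t+d|^p-|t|^p\bigr)^2\varphi(t-xa')\,dt .
$$
\begin{itemize}
\item For $p>1/2$, it is asymptotic to $p^2\mu_{2p-2}d^2$, by \eqref{eq:elem} and
dominated convergence.
\item For $p<1/2$, rescaling $t$ by $d$ shows that it is asymptotic to
$d^{2p+1}\varphi(0)\int(|t+1|^p-|t|^p)^2dt$.
\item For $p=1/2$, the regions $|t|\le2d$ and $|t|\ge1$ contribute $O(d^2)$.
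Between them, the square is $\frac{d^2}{4|t|}(1+O(d/|t|))$ and the density is
$\varphi(0)+O(|t|+x)$. The integral is therefore
$\frac12\varphi(0)d^2\log(1/x)+O(x^2)$, while
$\omega(x)^2\sim\frac32x^2\log(1/x)$.
\end{itemize}
This proves \eqref{eq:varlimit}. By \eqref{eq:omega} and \eqref{eq:var}, we also
have $\Sigma_x(a,a')\le C(1+|a-a'|^2)$.

Fix $v,v'\in\cV_n$. By \eqref{eq:omega}, the conditional variances of the terms
of $\sqrt\lambda(Z(v)-Z(v'))$ add up to
$N^{-1}\sum_i\Sigma_x((\bA v)_i,(\bA v')_i)$. Apart from a fraction at most $n/L$
of the indices, the pairs $((\bA v)_i,(\bA v')_i)$ share one Gaussian law, which
does not depend on $L$. Each pair is independent of all but $O(n)$ others.
Dominated convergence lets us replace $\Sigma_x$ by its limit, with an error that
tends to zero in $L^1$. Chebyshev's inequality then shows that the sum tends to
$\sigma_p^2\|v-v'\|^{2H}$ in probability. By polarization, the sums of
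conditional covariances converge to the covariances of $G$.

The $i$-th term of $\sqrt\lambda Z(v)$ is bounded by the
$\mathcal{F}_{i-1}$-measurable quantity $2|(\bA v)_i|^p/\sqrt{MM_p}$. The maximum
of these quantities tends to zero in probability, because
$\max_i|(\bA v)_i|=O_\PP(\sqrt{\log N})$ and $MM_p\ge N^{1/3}$. So every fixed
linear combination satisfies the conditional Lindeberg condition. A martingale
difference array that satisfies this condition, and whose conditional variances
have a sum converging in probability to a constant, is asymptotically centered
normal with that variance \cite[Cor.~3.1 and the remarks following it]{hall}.
The Cram\'er--Wold device gives (i).

\emph{Part (ii).} Let $D_n$ be obtained from $D$ by keeping only the taps
$L+1,\dots,L+n$ in $\bB v$. Let $Q_n$ be obtained from $Q$ by keeping only the
terms $j\le n$ in the sum. Fix $v\in\cV_\infty$. By \eqref{eq:psi},
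$\psi(xa)/x^2$ is at most $Ca^2$ and tends to $\chi p\mu_pa^2/2$. As in part (i),
the first term of $D(v)$ has bounded mean and tends to $\chi p\mu_p\|v\|^2/2$ in
probability. For large $L$, the tap $(\bh*v)_{L+j}$ has $M$ independent centered
Gaussian entries of variance $\|v_{\ge j}\|^2$. Therefore $\EE D_n(v)$ is
bounded, and
\begin{equation}
D_n(v)\to Q_n(v)\quad\text{in probability if }M\to\infty .
\label{eq:lln}
\end{equation}
For $v\in\cV_n$, we have $D_n(v)=D(v)$ and $Q_n(v)=Q(v)$. This proves (ii).

\emph{Part (iii).} We work on $\cE$, whose probability tends to one. Let
$\bB_nv$ denote the first $n$ taps of $\bB v$. By \eqref{eq:elem},
\eqref{eq:psi}, $\|\bA\|\le3\sqrt N$ and H\"older's inequality,
\begin{equation}
|D_n(v)-D_n(u)|\le C\bigl(\|v_{\le L}\|+\|u_{\le L}\|\bigr)\|(v-u)_{\le L}\|
+n\Bigl(\frac{\|\bB_n(v-u)\|}{\sqrt M}\Bigr)^p .
\label{eq:holder}
\end{equation}
Fix $n'>n$ and let $L_0\ge n'$. For $\|v\|_*\le b$, put $u=v_{\le n'-1}$. Cover
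$[n',n+L]$ by consecutive intervals $I_{k_r}$, starting from $k_0=n'$. Their
lengths are $\ell_r=\min(2^rn',L_0)$, and at most three of them equal $L_0$.
Lemma \ref{lem:drift}(i) gives
$$
\|\bB_n(v-u)\|\le\sum_r3\sqrt{M\ell_r}\;b\,\ell_r^{-\beta}
\le Cb\sqrt M\,(n')^{1/2-\beta}.
$$
By \eqref{eq:decay} and \eqref{eq:holder}, we can thus fix $n'$, independent of
$L$ and $v$, so that $|D_n(v)-D_n(u)|\le\zeta/2$.

The vectors $u$ lie in a fixed bounded subset of $\cV_{n'}$. On this subset,
\eqref{eq:holder} and Lemma \ref{lem:drift}(i) show that $D_n$ is H\"older
continuous, uniformly in $L$. Hence the convergence \eqref{eq:lln} is uniform
there. With probability tending to one, all $v$ with $\|v\|_*\le b$ then satisfy
$$
D(v)\ge D_n(v)\ge Q_n(u)-\zeta\ge Q(v_{\le n})-\zeta ,
$$
which proves (iii). \qed

\end{document}
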